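\documentclass[11pt,oneside,reqno]{amsart}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clos}{clos}

\title[Convergence of the Gripenberg-like algorithm]{A short convergence proof for the Gripenberg-like algorithm for the lower spectral radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article gives a short, self-contained proof of the convergence theorem of Guglielmi and Maiale (2024) for their Gripenberg-like algorithm, which brackets the lower spectral radius of a finite family of matrices. The assumptions are theirs: the antinorm $a(\cdot)$ is fixed and positive, and the family is asymptotically rank-one, with an invariant cone that meets the closure of its secondary set only at the origin. The original proof depends on a Gelfand-type limit due to Guglielmi and Zennaro (2020). We replace it with the elementary inequality $a(P)\ge c\,\rho(P)$, valid for all products $P$ with one constant $c>0$.

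The same argument shows that the algorithm reaches the accuracy $\delta$ and stops after $O(1/\delta)$ steps. It also gives the exact final gap between the two bounds. This gap is at most $\delta$ and can be strictly smaller, which corrects the equality in the original statement.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:introduction}

Long products of matrices taken from a finite family $\cF$ grow at exponential rates that depend on the order of the factors. The fastest rate is the joint spectral radius (JSR), and the slowest one is the lower spectral radius (LSR), denoted by $\check\rho(\cF)$. The LSR goes back to Gurvits \cite{Gur95}. It measures how stable a switched linear system can be made by a suitable choice of the switching law, and it also occurs in combinatorics and number theory (see, e.g., \cite{Jun09}).

The JSR can be approximated to any accuracy by the branch-and-bound method of Gripenberg \cite{Gri96}, in which spectral radii of products give lower bounds and norms give upper bounds. For the LSR, spectral radii give upper bounds. When the family has an invariant cone, lower bounds come from antinorms, which were used for this purpose by Guglielmi and Protasov \cite{GP13}. Combining these ideas, Guglielmi and Maiale \cite{GM24} introduced a Gripenberg-like algorithm that produces bounds $t_k\le\check\rho(\cF)\le s_k$ for a prescribed accuracy $\delta>0$. Their main result, \cite[Theorem 6]{GM24}, is its convergence.

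The proof in \cite{GM24} relies on the main theorem of Guglielmi and Zennaro \cite{GZ20}, which expresses the LSR as a Gelfand-type limit of antinorms. This theorem is used both for the lower bound and for the convergence. The latter is then obtained by contradiction, through a case analysis of the cuts of a periodic infinite product and of its cyclic permutations.

\subsection{Main results of the article}

We prove the theorem directly, under the same assumptions: $a(\cdot)$ is a fixed positive antinorm, and $\cF$ is asymptotically rank-one with an invariant cone satisfying the separation condition \eqref{eq:hp} below. The proof consists of two observations:
\begin{enumerate}[label=(\roman*)]
\item A product $P$ multiplies the distance from its secondary hyperplane by exactly $\rho(P)$, and the cone stays away from all these hyperplanes. Hence $a(P)\ge c\,\rho(P)$, with $c>0$ independent of $P$ (Proposition~\ref{prop:key}).
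\item At step $k$, the algorithm evaluates $a(P)^{1/k}$ and $\rho(P)^{1/k}$ \emph{on the same products}. By (i), the first is at least $c^{1/k}$ times the second, and so the gap closes (Lemma~\ref{lem:conv}).
\end{enumerate}
Thus convergence is proved without comparing either bound with $\check\rho(\cF)$. The only spectral facts we use are the decomposition of $\R^d$ into generalized eigenspaces and the classical formula $\rho(P)=\lim_n\|P^n\|^{1/n}$ for one matrix. The argument also gives finite termination, with a bound on the number of steps, and recovers the limit of \cite{GZ20} (Corollary~\ref{cor:gelfand}).

One point of the original statement has to be corrected. It asserts that $\lim_k(s_k-t_k)=\delta$, whereas the argument in \cite[Lemma 3]{GM24} is aimed only at excluding a limit larger than $\delta$. A smaller limit does occur (Section~\ref{subsec:example}), that is, the algorithm may be more accurate than requested. Theorem~\ref{thm:main} proves that the limit is at most $\delta$, computes it, and determines exactly when it equals $\delta$.

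The tools have clear antecedents. Lemma~\ref{lem:lower} is the block-cutting argument of \cite{Gri96} and \cite[Lemma 2]{GM24}, written as an induction and freed from the Gelfand-type limit. Proposition~\ref{prop:key} is a uniform version of the classical comparison between the row sums of a nonnegative matrix and its spectral radius by means of a positive eigenvector \cite[Section 8.1]{HJ85}. Related uniform comparisons appear in \cite{PJB10} for embedded cones, in \cite{BM15} for dominated families, and in \cite[Theorem 1]{PJ12}, which gives a rate $1/k$ for the Lyapunov exponent. More recently, Maiale \cite{Mai26} used uniform positivity for Metzler families with irreducible members, and proved convergence of the fixed-antinorm algorithm for their Euler discretizations. We have compared our argument with the theorem of \cite{GZ20} only through its statement in \cite[Theorem 5]{GM24}, and we claim no priority for the inequality in (i) itself. The contribution is the short route from the assumptions to the convergence of the algorithm.

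\subsection{Outline of the article}

In Section~\ref{sec:lsr}, we fix the notation and compare antinorms with spectral radii. In Section~\ref{sec:algorithm}, we recall the algorithm and prove the main result. In Section~\ref{sec:examples}, we give the example with final gap below $\delta$ and an explicit constant for positive matrices. Section~\ref{sec:conclusion} contains some final remarks.

\section{Lower spectral radius}\label{sec:lsr}

Let $\cF=\{A_1,\dots,A_m\}$ be a family of real $d\times d$ matrices. We write $\Sigma_k$ for the set of products $A_{i_1}\cdots A_{i_k}$ of degree $k$, and $\Sigma:=\bigcup_{k\ge1}\Sigma_k$. Throughout, $\|\cdot\|$ is the Euclidean norm or the operator norm induced by it. The LSR of $\cF$ is
\begin{equation}\label{eq:lsr}
\check\rho(\cF):=\lim_{n\to\infty}\ \min_{P\in\Sigma_n}\|P\|^{1/n}.
\end{equation}
Applying this definition to the powers of a given product, we get
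\begin{equation}\label{eq:upper}
\check\rho(\cF)\le\lim_{n\to\infty}\|P^n\|^{1/(nk)}=\rho(P)^{1/k}\qquad\text{for all }P\in\Sigma_k.
\end{equation}

\subsection{Invariant cones}

Let $K\subset\R^d$ be a closed convex cone with nonempty interior and $K\cap-K=\{0\}$. We assume that $K$ is \textbf{invariant} for $\cF$, namely $A_iK\subseteq K$ for all $i$.

\begin{definition}
A matrix $P$ is \textbf{asymptotically rank-one} if $\rho(P)>0$, one of the numbers $\pm\rho(P)$ is an algebraically simple eigenvalue $\lambda_P$, and all other eigenvalues have smaller modulus. The family $\cF$ is asymptotically rank-one if every $P\in\Sigma$ has this property.
\end{definition}

For such a matrix we have $\R^d=V_P\oplus H_P$, where $V_P$ is the eigenline of $\lambda_P$ and $H_P$ is the $P$-invariant hyperplane associated with the other eigenvalues. The \emph{secondary set} of $\cF$ is $\cH(\cF):=\bigcup_{P\in\Sigma}H_P$, and the assumption made in \cite{GM24,GZ20} reads
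\begin{equation}\label{eq:hp}
K\cap\clos\cH(\cF)=\{0\}.
\end{equation}
It says that the compact set $\{x\in K:\|x\|=1\}$ is disjoint from the closed set $\clos\cH(\cF)$. Their distance $\eta$ therefore lies in $(0,1]$, and by homogeneity
\begin{equation}\label{eq:eta}
\dist(x,H_P)\ge\eta\|x\|\qquad\text{for all }x\in K\text{ and }P\in\Sigma.
\end{equation}

\subsection{Antinorms}

\begin{definition}
A \textbf{positive antinorm} on $K$ is a continuous, positively homogeneous and superadditive function $a:K\to[0,\infty)$ that vanishes only at $0$. For a matrix $P$ with $PK\subseteq K$, we set
\[
a(P):=\inf_{x\in K\setminus\{0\}}\frac{a(Px)}{a(x)}.
\]
\end{definition}

Let $\mu$ and $M$ be the minimum and the maximum of $a(\cdot)$ on the unit vectors of $K$. Then $\mu>0$ and
\begin{equation}\label{eq:equiv}
\mu\|x\|\le a(x)\le M\|x\|\qquad\text{for all }x\in K.
\end{equation}
From \eqref{eq:equiv} and the inequality $a(Px)\ge a(P)a(x)$, we obtain
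\begin{equation}\label{eq:basic}
a(P)\le\frac M\mu\|P\|\qquad\text{and}\qquad a(PQ)\ge a(P)\,a(Q)\qquad\text{for all }P,Q\in\Sigma.
\end{equation}

\subsection{Matrix antinorms and spectral radii}

The assumptions on $\cF$ are used only through the following estimate.

\begin{proposition}\label{prop:key}
Let $\cF$ be asymptotically rank-one with an invariant cone $K$ satisfying \eqref{eq:hp}, let $a(\cdot)$ be a positive antinorm on $K$, and set $c:=\eta\mu/M\in(0,1]$. Then
\begin{equation}\label{eq:key}
a(P)\ge c\,\rho(P)>0\qquad\text{for all }P\in\Sigma.
\end{equation}
\end{proposition}

\begin{proof}
Write $x\in K$ as $v+h$, with $v\in V_P$ and $h\in H_P$. Then $Px=\lambda_Pv+Ph$ with $Ph\in H_P$, so \eqref{eq:eta} gives
\[
\|Px\|\ge\dist(Px,H_P)=\rho(P)\dist(x,H_P)\ge\eta\,\rho(P)\|x\|.
\]
Since $Px\in K$, it follows from \eqref{eq:equiv} that $a(Px)\ge c\,\rho(P)\,a(x)$.
\end{proof}

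\section{The Gripenberg-like algorithm for the LSR}\label{sec:algorithm}

\subsection{Basic methodology}

We recall the algorithm from \cite[Section 3.1]{GM24}. Each product is considered together with its sequence of indices, and a minimum over the empty set is $+\infty$. For $P=A_{i_1}\cdots A_{i_k}$ and $1\le j\le k$, denote by $P_j:=A_{i_1}\cdots A_{i_j}$ its prefix of degree $j$, and let
\[
q(P):=\max_{1\le j\le k}a(P_j)^{1/j}.
\]
In particular, $q(P)\ge q(P_j)$. Given $\delta>0$, the algorithm starts from
\[
S_1:=\Sigma_1,\qquad s_1:=\min_{A\in\cF}\rho(A),\qquad t_1:=\min_{A\in\cF}a(A),
\]
and for $k\ge2$ it computes
\begin{align*}
S_k&:=\left\{P\in\Sigma_k\::\:P_{k-1}\in S_{k-1}\text{ and }q(P)<s_{k-1}-\delta\right\},\\
s_k&:=\min\Big\{s_{k-1},\ \min_{P\in S_k}\rho(P)^{1/k}\Big\},\\
t_k&:=\max\Big\{t_{k-1},\ \min\big\{s_k-\delta,\ \min_{P\in S_k}q(P)\big\}\Big\}.
\end{align*}
The sequence $s_k$ is non-increasing and $t_k$ is non-decreasing. We also put $t_0:=t_1$.

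\subsection{Proof of the main result}

\begin{theorem}\label{thm:main}
Let $\cF$ be a finite asymptotically rank-one family with an invariant cone $K$ satisfying \eqref{eq:hp}. Let $a(\cdot)$ be any positive antinorm on $K$, let $c$ be as in Proposition~\ref{prop:key}, and let $\delta>0$. Then, for every $k\ge1$,
\[
t_k\le\check\rho(\cF)\le s_k\qquad\text{and}\qquad s_k-t_k\le\max\Big\{\delta,\ \frac{s_1}{k}\log\frac1c\Big\}.
\]
Hence there is a first index $N$ with $s_N-t_N\le\delta$, and $N\le1+(s_1/\delta)\log(1/c)$. The set $S_k$ is empty for all $k>N$, and
\[
\lim_{k\to\infty}(s_k-t_k)=s_N-t_N=\min\{\delta,\ s_N-t_{N-1}\}.
\]
In particular, the limit is at most $\delta$, with equality if and only if $s_N-t_{N-1}\ge\delta$.
\end{theorem}

\begin{proof}
The inequalities are Lemmas~\ref{lem:upper}, \ref{lem:lower} and \ref{lem:conv} below, and the value of the limit is given by Lemma~\ref{lem:stop}.
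\end{proof}

\begin{lemma}[Upper bound]\label{lem:upper}
For all $k\ge1$, we have $\check\rho(\cF)\le s_k$.
\end{lemma}

\begin{proof}
The number $s_k$ equals $\rho(P)^{1/j}$ for some $j\le k$ and $P\in\Sigma_j$, so \eqref{eq:upper} applies.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
For all $k\ge1$, we have
\begin{equation}\label{eq:prefix}
q(P)\ge t_k\qquad\text{for every }P\in\Sigma_k,
\end{equation}
and $t_k\le\check\rho(\cF)$.
\end{lemma}

\begin{proof}
For $k=1$, \eqref{eq:prefix} is the definition of $t_1$. For $k\ge2$, induction gives $q(P)\ge q(P_{k-1})\ge t_{k-1}$. Moreover, either $P\in S_k$, or there is a least $j\ge2$ with $P_j\notin S_j$, in which case $q(P)\ge q(P_j)\ge s_{j-1}-\delta\ge s_k-\delta$. In both cases $q(P)\ge t_k$.

Now fix $k$ and let $t:=t_k$. By \eqref{eq:key}, $t$ and all the numbers $a(P)$ are positive, so there is $\eps>0$ such that
\[
a(P)\ge\eps\,t^n\qquad\text{for every }P\in\Sigma_n
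\]
whenever $n\le k$. This extends to all $n$ by induction. Indeed, if $n>k$, then \eqref{eq:prefix} applied to $P_k$ gives $j\le k$ with $a(P_j)\ge t^j$. Writing $P=P_jR$ with $R\in\Sigma_{n-j}$, we get $a(P)\ge a(P_j)\,a(R)\ge t^j\cdot\eps\,t^{n-j}$. By \eqref{eq:basic}, every $P\in\Sigma_n$ therefore satisfies $\|P\|\ge(\eps\mu/M)\,t^n$, and \eqref{eq:lsr} yields $\check\rho(\cF)\ge t$.
\end{proof}

\begin{lemma}[Convergence]\label{lem:conv}
For all $k\ge1$, we have $s_k-t_k\le\max\{\delta,\,(s_1/k)\log(1/c)\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:key} and the definition of $s_k$, every $P\in S_k$ satisfies
\[
q(P)\ge a(P)^{1/k}\ge c^{1/k}\rho(P)^{1/k}\ge c^{1/k}s_k.
\]
Hence $t_k\ge\min\{s_k-\delta,\,c^{1/k}s_k\}$, and $(1-c^{1/k})s_k\le(s_1/k)\log(1/c)$.
\end{proof}

At this point we know that the non-increasing sequence $s_k-t_k\ge0$ has a limit, which is at most $\delta$. The last lemma serves only to identify it.

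\begin{lemma}[Termination]\label{lem:stop}
If $s_N-t_N\le\delta$, then $S_k=\emptyset$, $s_k=s_N$ and $t_k=t_N$ for all $k>N$. Moreover, $t_N=\max\{t_{N-1},\,s_N-\delta\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:prefix}, every $P\in\Sigma_{N+1}$ has $q(P)\ge t_N\ge s_N-\delta$. So $S_k$ is empty for $k>N$, whence $s_k=s_N$ and $t_k=\max\{t_{k-1},s_N-\delta\}=t_N$. Finally, $t_N\le\max\{t_{N-1},s_N-\delta\}$ by definition, and neither term of this maximum exceeds $t_N$.
\end{proof}

\subsection{Gelfand's limit}

The limit theorem of \cite{GZ20} was not used above. It follows from Proposition~\ref{prop:key}, together with a rate.

\begin{corollary}\label{cor:gelfand}
Under the assumptions of Proposition~\ref{prop:key}, the numbers $\alpha_k:=\min_{P\in\Sigma_k}a(P)^{1/k}$ satisfy
\[
c^{1/k}\check\rho(\cF)\le\alpha_k\le\check\rho(\cF)\qquad\text{for all }k\ge1.
\]
In particular, $\alpha_k\to\check\rho(\cF)$.
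\end{corollary}

\begin{proof}
The first inequality combines \eqref{eq:key} and \eqref{eq:upper}. For the second, \eqref{eq:basic} gives $\alpha_k^{nk}\le a(P)\le(M/\mu)\|P\|$ for every $P\in\Sigma_{nk}$. Take roots and let $n\to\infty$.
\end{proof}

\section{Illustrative examples}\label{sec:examples}

In this section $K=\R^d_+$ and $a(x)=x_1+\dots+x_d$, so that $a(P)$ is the smallest column sum of $P$.

\subsection{A final gap below the target accuracy}\label{subsec:example}

Let $v_1=(1,2)^T$ and $v_2=(2,1)^T$, and consider the family
\[
A_1=v_1v_1^T=\begin{pmatrix}1&2\\2&4\end{pmatrix},\qquad
A_2=v_2v_2^T=\begin{pmatrix}4&2\\2&1\end{pmatrix}.
\]
Every product is a positive multiple of some $v_iv_j^T$. Thus the family is asymptotically rank-one, $\cH(\cF)=v_1^\perp\cup v_2^\perp$, and \eqref{eq:hp} holds. We have $s_1=5$, $t_1=3$, and, for $i\ne j$,
\[
a(A_i^2)=15,\qquad a(A_iA_j)=12,\qquad\rho(A_iA_j)=16.
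\]
Take $\delta=3/2$, which is smaller than the initial gap. Since $3<\sqrt{12}<7/2<\sqrt{15}$, we find
\[
S_2=\{A_1A_2,\,A_2A_1\},\qquad s_2=4,\qquad t_2=\max\big\{3,\min\{5/2,\sqrt{12}\}\big\}=3.
\]
By Lemma~\ref{lem:stop}, $s_k-t_k=1<\delta$ for all $k\ge2$. Hence the equality $\lim_k(s_k-t_k)=\delta$ does not hold in general. With $\delta=1$, the same family gives again $s_2=4$ and $t_2=3$, and the limit equals $\delta$.

\subsection{Positive matrices}

Suppose that all matrices in $\cF$ have positive entries, and let
\[
\theta:=\min_{A\in\cF}\ \min_{i,j,l}\ \frac{(A)_{ij}}{(A)_{il}}\in(0,1].
\]
The row vector of column sums of $P\in\Sigma$ is a nonnegative combination of the rows of the last factor of $P$. So its smallest entry is at least $\theta$ times its largest entry, which in turn is at least $\rho(P)>0$. Thus \eqref{eq:key} holds with $c=\theta$, and the proofs of Section~\ref{sec:algorithm} give
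\[
N\le1+\frac{s_1}{\delta}\log\frac1\theta,
\]
a bound that can be computed before running the algorithm.

\section{Conclusive remarks}\label{sec:conclusion}

We have derived the convergence of the Gripenberg-like algorithm from the single inequality \eqref{eq:key}. Consequently, the conclusions of Theorem~\ref{thm:main} hold for every finite family with an invariant cone and a positive antinorm for which \eqref{eq:key} is true with some $c\in(0,1]$, whether or not the family is asymptotically rank-one.

The bound on $N$ concerns the degree of the products, and the number of products examined may still be exponential in $N$. Like \cite[Theorem 6]{GM24}, our result is about a fixed antinorm. The adaptive variants proposed in \cite{GM24} are not treated here.

\end{document}
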